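\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Com}{\mathsf{M}}
\newcommand{\Grad}{\mathsf{G}}
\newcommand{\Fav}{\mathcal{F}^{\mathrm{av}}_\kappa}
\newcommand{\Feq}{\mathcal{F}^{\mathrm{eq}}_\kappa}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Poisson Clocks for Decoupled Asynchronous\\ Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

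\begin{document}
\maketitle

\begin{abstract}
This work determines, on every connected graph and up to a universal constant, the cost of minimizing a sum of $n$ smooth and strongly convex functions when all gradient and gossip steps are triggered by independent Poisson clocks. The clock rates can be chosen freely, before the functions are assigned to the nodes. If $\kappa\ge2$ is the average local condition number, the optimal cost is $\Theta(n\sqrt\kappa\log\frac1\epsilon)$ gradients and $\Theta(\Gamma^2\sqrt\kappa\log\frac1\epsilon)$ communications, where $\Gamma$ is a majorizing-measure functional of the graph, given by a convex program. The factor $\Gamma^2$ is of order $n\log^2n$ on the square grid and $n$ on grids of dimension $d\ge3$. For every choice of rates, the guarantee of DADAO on these graphs is at least of order $n^{3/2}$ and $n^{1+1/d}$. Our algorithm is primal and decoupled, has no inner loop, and exchanges one vector per message. The lower bound allows unlimited messages and advance knowledge of the clocks. When all nodes are known to have the same smoothness, we show that optimized commute times give the communication cost up to logarithmic factors and an additive $\tilde\Oh(n\sqrt\kappa)$.
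\end{abstract}

\section{Introduction}
In decentralized optimization, the $n$ nodes of a network solve
\begin{equation}\label{main}
\min_x\ \sum_{i=1}^n f_i(x)
\end{equation}
by evaluating their own gradients and talking to their neighbors. Randomized gossip \cite{boyd} removes the need for a global schedule, as each edge wakes up on its own Poisson clock. With DADAO, Nabli and Oyallon \cite{dadao} showed that the gradients can also be put on independent clocks without losing acceleration. They measure a method by its total numbers of gradients and of activated edges. In this model, we ask how small these totals can be on a given graph. There are two obstacles.

\paragraph{The rates are part of the method.} A lower bound must cover every way of distributing a communication budget over the edges. Independent clocks also create lucky short waiting times, which a method could exploit. Lower bounds for synchronous rounds \cite{scaman} or for fixed delays \cite{speedup} account for neither effect.

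\paragraph{The spectral barrier.} The communication bounds of DADAO and of its predecessors \cite{esdacd,continuized} are proportional to $\sqrt{\chi_1\chi_2}$ times the total edge rate. Here $1/\chi_1$ is the spectral gap of the rate Laplacian and $2\chi_2$ is the largest effective resistance of an edge. On a $d$-dimensional grid this product is $\Omega(n^{1+1/d})$ whatever the rates are (Prop.~\ref{comparison}). Tuning the rates in the existing bounds is therefore not enough.

\medskip
We concentrate the budget on a hierarchy of fast paths. We also give the nodes of these paths a large \emph{mass}, that is, a large share of the strong convexity of \eqref{main}. A heavy node can relay the influence of a whole region in one exchange. The resulting cost is governed by
\begin{equation}\label{Gamma}
\Gamma\triangleq\min_p\ \max_v\ I_p(v),\qquad I_p(v)\triangleq\sum_{r=0}^{D-1}\frac1{\sqrt{p(\Ball(v,r))}},
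\end{equation}
where $p$ ranges over probability distributions on the nodes, $\Ball(v,r)$ is the ball of radius $r$ around $v$, and $D$ is the diameter. We prove that no rates and no black-box method improve on this cost by more than a constant factor.

\paragraph{Contributions.} \textbf{(1)} We determine the optimal communication and gradient costs on every graph, with no logarithmic gap, for rates chosen before the local smoothness constants are known (Th.~\ref{main-thm}). \textbf{(2)} We attain both with a simple decoupled dynamic. It recovers the bound of DADAO on all graphs and improves it polynomially on grids (Th.~\ref{convergence}, Tab.~\ref{table}). \textbf{(3)} We solve the underlying design problem: with a unit total rate, the smallest possible worst-pair expected transmission time is $\Theta(\Gamma^2)$ (Th.~\ref{network}). \textbf{(4)} For equal smoothness constants, we relate the optimal cost to effective resistances (Th.~\ref{equal-thm}).

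\paragraph{Structure of the paper.} Sec.~\ref{framework} sets up the model, Sec.~\ref{dyn} gives the dynamic, and Sec.~\ref{guarantee} states the guarantees. Sec.~\ref{practical} describes the implementation. All proofs are in the Appendix.

\begin{table}[ht]
\centering
\caption{Number of activated edges divided by $\sqrt\kappa\log\frac1\epsilon$, up to constants ($d$ is fixed). Both methods use $\Oh(n\sqrt\kappa\log\frac1\epsilon)$ gradients. The bound of DADAO is for equal smoothness, and ours holds for both classes. The entry $\dagger$ assumes this gradient budget.}\label{table}
\medskip
\begin{tabular}{lcccc}
\toprule
& Star, complete & Line & $2$-grid & $d$-grid, $d\ge3$\\
\midrule
DADAO \cite{dadao}, best rates & $n$ & $n^2$ & $n^{3/2}$ & $n^{1+1/d}$\\
This work & $n$ & $n^2$ & $n\log^2n$ & $n$\\
\midrule
Lower bound, average smoothness & $n$ & $n^2$ & $n\log^2n$ & $n$\\
Lower bound, equal smoothness & $\sqrt n\,{}^\dagger$ & $n^2$ & $n/\mathrm{polylog}\,n$ & $n/\mathrm{polylog}\,n$\\
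\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations:} The graph is connected, with $n\ge2$ nodes, edge set $\mathcal E$ and hop distance $\dist$. Balls are closed, and $V_r=\max_v|\Ball(v,r)|$. For edge weights $\lambda$ we write $|\lambda|=\sum_e\lambda_e$ and $\deg(v)=\sum_{e\ni v}\lambda_e$. Both $\lambda$ and $\deg$ are extended additively to sets. The effective resistance for the conductances $\lambda$ is $R^\lambda(u,v)$, or $R^\lambda_e$ when $e=\{u,v\}$ is an edge. We write $\Vert x\Vert_A^2=\langle x,Ax\rangle$, and $n\times n$ matrices act on the node index. The constants $C$ and those in $\Oh,\Omega,\Theta$ are universal, except that they depend on $d$ in the grid examples. A tilde hides powers of $\log n$.

\section{Related Work}
\paragraph{Continuized and asynchronous algorithms.} Acceleration with randomly activated edges was obtained with dual gradients in \cite{esdacd,continuized} and with primal, decoupled gradients in \cite{dadao}. It was extended to stochastic gradients in \cite{acid}. To our knowledge, their $\sqrt{\chi_1\chi_2}$ bound is the best previous guarantee for accelerated methods in this model. We use the continuous-time proof technique of \cite{continuized}. Our gradient step is a Poisson version of the randomized primal-dual step of \cite{lanzhou}. Moving strong convexity between the terms of a sum is also an existing idea, used for instance for token methods \cite{token}. The new ingredient is the joint choice of masses, conductances and rates.

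\paragraph{Lower bounds.} Optimal numbers of synchronous rounds on worst-case graphs are given in \cite{scaman,kovalev}; see \cite{yarmoshik} for a recent bound under global regularity assumptions. Prescribed delays or bandwidths are studied in \cite{speedup,tyurin24,tyurin26}. In these works the performance of the links is an input, whereas we optimize it. Our hard functions are the usual split Nesterov chain \cite{arjevani,scaman}. The difficulty lies in bounding the speed of information for all rates at once.

\paragraph{Design of gossip networks.} The spectral gap is optimized in \cite{boyd} and the total effective resistance in \cite{ghosh}. For averaging on geometric graphs, long routes are known to save messages \cite{dimakis,benezit}, but the hops of a route are then triggered one after the other. With such coordination, Nesterov's method on a spanning tree solves \eqref{main} with $\Oh(n\sqrt\kappa\log\frac1\epsilon)$ messages \cite{scaman}. Th.~\ref{main-thm} shows that independent clocks multiply this cost by $\Theta(\Gamma^2/n)$.

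\paragraph{Majorizing measures and resistances.} Functionals of the form \eqref{Gamma} come from the study of suprema of stochastic processes \cite{fernique,talagrand}. We borrow Fernique's idea of passing from $\max_vI_p(v)$ to its $p$-average, the indexing of scales by mass from \cite{bednorz}, and the greedy choice of centers from \cite{mettu}. Hierarchical trees for concave costs are classical in buy-at-bulk design and branched transport \cite{goel,xia}. Expected passage times dominate resistances by \cite{lpp}. That inequality alone loses a logarithm on the square grid, so our sharp lower bound uses a different argument.

\section{Accelerated Asynchronous Algorithm}
\subsection{Gossip Framework}\label{framework}
\begin{assumption}[Independent clocks]
Each edge $e$ carries a Poisson process $N_e$ of rate $\lambda_e\ge0$, and each node $i$ carries one, $N_i$, of rate $\nu_i>0$. These processes are independent. The edges of positive rate connect all the nodes. Operations are instantaneous and take place at the ticks of their clock.
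\end{assumption}

Each $f_i$ is $\mu$-strongly convex and $L_i$-smooth on a Euclidean space or on $\ell_2$. Let $\kappa_i=L_i/\mu$. We consider two classes of problems:
\[
\Fav:\ \ \frac1n\sum_i\kappa_i=\kappa,\qquad\qquad \Feq:\ \ \kappa_i=\kappa\ \text{ for all }i.
\]
The second is the class of \cite{dadao}, and is contained in the first. The rates are chosen for the whole class. The updates may depend on $\mu$ and on the $L_i$.

We use the black-box model of \cite{scaman}. The memory of node $i$ is a linear subspace, initially spanned by $\nabla f_i(0)$. When an edge ticks, its endpoints may merge their memories. When $N_i$ ticks, node $i$ may add gradients of $f_i$ at points of its memory. The output $x_i(t)$ lies in the memory of node $i$. Our lower bounds hold even if the method knows all the ticks in advance.

A method has \emph{time constant} $T$ on a class if, for each problem in the class, $\sup_{i,t}e^{t/T}\E\Vert x_i(t)-x^*\Vert^2<\infty$. Its costs are
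\[
\Com\triangleq|\lambda|\,T,\qquad \Grad\triangleq|\nu|\,T,\qquad\text{where }|\nu|=\textstyle\sum_i\nu_i.
\]
These are the coefficients of $\log\frac1\epsilon$ in the expected numbers of edge ticks and gradient ticks used to reach a precision $\epsilon$.

Give the edges independent exponential lengths of rates $\lambda_e$, and let $X(u,v)$ be the resulting shortest-path distance. By lack of memory, $X(u,v)$ has the law of the time that information needs to travel from $u$ to $v$. Let $\theta(\lambda)=\max_{u,v}\E X(u,v)$. A \emph{tree design} is a choice of $\lambda$ supported on a spanning tree with a root $o$. Its latencies are $t_v=\sum1/\lambda_e$, summed along the path from $v$ to $o$, and $t_{\max}=\max_vt_v$. In a tree design, $\theta(\lambda)\le2t_{\max}$. The following is proved in Appendix~\ref{app-comm}.

\begin{theorem}[Optimal networks]\label{network}
On every connected graph:
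\begin{itemize}
\item[(a)] there is a tree design with $|\lambda|\le32\Gamma$ and $t_{\max}\le32\Gamma$;
\item[(b)] all rates $\lambda$, whether or not they form a tree, satisfy $|\lambda|\,\theta(\lambda)\ge\Gamma^2/C$.
\end{itemize}
\end{theorem}

\subsection{Dynamic to optimum}\label{dyn}
Let $h_i=f_i/\mu-\frac12\Vert\cdot\Vert^2$, which is convex and $\kappa_i$-smooth. For masses $m_i>0$ with $\sum_im_i=n$, problem \eqref{main} amounts to minimizing $\sum_i\big(h_i+\frac{m_i}2\Vert\cdot\Vert^2\big)$. For any $\gamma>0$, its solution is characterized by
\begin{equation}\label{optimal}
\gamma\big(m_ix^*+\nabla h_i(x^*)\big)+y_i^*=0,\qquad\sum_iy_i^*=0.
\end{equation}
We discard the edges of rate zero, give all gradient clocks the same rate $\nu$, and choose conductances $w_e>0$. Set
\[
\alpha=\frac\gamma\nu,\qquad c_e=2\Big(\frac{w_e}{\lambda_e}\Big)^2R^w_e.
\]
Node $i$ stores $x_i,y_i,u_i$ and $g_i=\nabla h_i(u_i)$. Write $u_i^+=u_i+\alpha(x_i-u_i)$ and $g_i^+=\nabla h_i(u_i^+)$. Starting from $x_i=y_i=u_i=0$, we run
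\begin{equation}\label{dynamic}
\begin{aligned}
m_i\,dx_i&=-\big(\gamma(m_ix_i+g_i)+y_i\big)dt-\alpha(g_i^+-g_i)\,dN_i-\sum_{e=\{i,j\}}c_e(x_i-x_j)\,dN_e,\\
dy_i&=\sum_{e=\{i,j\}}\frac{w_e}{\lambda_e}(x_i-x_j)\,dN_e,\\
du_i&=\alpha(x_i-u_i)\,dN_i,
\end{aligned}
\end{equation}
where jumps use the values just before the tick. A gossip step pulls two estimates together, and the heavier one moves less. The variable $y$ accumulates disagreements and keeps $\sum_iy_i=0$. The conductances $w$ need not be proportional to the rates $\lambda$.

\subsection{Theoretical guarantees}\label{guarantee}
The next two results are proved in Appendix~\ref{app-conv}. The first one applies to any topology.

\begin{theorem}[Convergence]\label{convergence}
Consider a problem in $\Fav$ and assume that:
\begin{itemize}
\item[(C1)] $\nu\ge3\gamma\sqrt\kappa$, and $m_i\ge\kappa_i/(4\kappa)$ for every node $i$;
\item[(C2)] $2c_e\le\min(m_i,m_j)$ and $\gamma\lambda_ec_e\le w_e$ for every edge $e=\{i,j\}$;
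\item[(C3)] $\gamma^2\min_{a\in\mathbb R}\sum_i(\kappa_i+m_i)(v_i-a)^2\le\sum_{e=\{i,j\}}w_e(v_i-v_j)^2$ for all $v\in\mathbb R^n$.
\end{itemize}
Then the dynamic \eqref{dynamic} satisfies, for all $t\ge0$,
\[
\E\sum_im_i\Vert x_i(t)-x^*\Vert^2\le2\Big(n(\kappa+2)\Vert x^*\Vert^2+\sum_i\frac{\Vert\nabla h_i(x^*)\Vert^2}{\kappa_i}\Big)e^{-\gamma t/18}.
\]
In particular $T=18/\gamma$, and $\Grad=54n\sqrt\kappa$ when $\nu=3\gamma\sqrt\kappa$.
\end{theorem}

\begin{corollary}[Trees]\label{trees}
For a tree design, suppose that
\[
16\gamma^2\Big(\frac1n\sum_i\kappa_it_i^2+t_{\max}^2\Big)\le1\qquad\text{and}\qquad\nu=3\gamma\sqrt\kappa.
\]
Then there are masses and conductances that satisfy (C1)--(C3).
\end{corollary}

Our main result, proved in Appendix~\ref{app-main}, is that the dynamic is optimal in both costs when it runs on the network of Th.~\ref{network}.

\begin{theorem}[Optimal costs on every graph]\label{main-thm}
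Fix a connected graph.
\begin{itemize}
\item[(a)] There are rates $(\lambda,\nu)$, depending only on the graph, with which the dynamic \eqref{dynamic} achieves on $\Fav$, for every $\kappa\ge1$,
\[
\Com\le C\,\Gamma^2\sqrt\kappa\qquad\text{and}\qquad\Grad\le54\,n\sqrt\kappa.
\]
\item[(b)] For $\kappa\ge2$, all rates and all methods on $\Fav$ satisfy
\[
\Com\ge\Gamma^2\sqrt\kappa/C\qquad\text{and}\qquad\Grad\ge n\sqrt\kappa/12.
\]
\end{itemize}
\end{theorem}

Part (a) also holds on $\Feq$. Part (b) uses problems whose curvature is concentrated on two nodes, and on $\Feq$ a small remote part of the graph may be served more slowly. To account for this, define
\[
\mathcal H_\kappa\triangleq\inf_\lambda\ |\lambda|\Big(\sqrt\kappa\,R^\lambda_{\mathrm{rms}}+\max_{u,v}R^\lambda(u,v)\Big),\qquad R^\lambda_{\mathrm{rms}}=\Big(\frac1{n^2}\sum_{u,v}R^\lambda(u,v)^2\Big)^{1/2}.
\]
This is a convex program once $|\lambda|$ is fixed. The quantity $2|\lambda|R^\lambda(u,v)$ is the commute time of the weighted random walk \cite{lyonsperes}.

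\begin{theorem}[Equal smoothness]\label{equal-thm}
Let $\kappa\ge2$, and let $\Com^*$ be the infimum of $\Com$ over all rates and methods on $\Feq$.
\begin{itemize}
\item[(a)] The dynamic \eqref{dynamic} achieves $\Com\le C\,\mathcal H_\kappa\log n$ with $\Grad=54n\sqrt\kappa$.
\item[(b)] $\mathcal H_\kappa\le C\big(\Com^*+n\sqrt\kappa\log n\big)\log n$.
\item[(c)] $n\sqrt\kappa\le C\,n^{1/r}V_r^{3/2}\,\Com^*$ for every integer $r\ge1$ with $V_r\le n/2$.
\item[(d)] If $n\ge4$, all rates and methods on $\Feq$ satisfy $\Grad\,\Com^2\ge n^2\kappa^{3/2}/C$.
\end{itemize}
\end{theorem}

\begin{remark}\label{scope}
Parts (a)--(c) give $\Com^*=\tilde\Theta(\mathcal H_\kappa)$ in two cases. The first is when $\mathcal H_\kappa$ exceeds a large multiple of $n\sqrt\kappa\log^2n$. The second is when balls of radius $\lceil\log n\rceil$ have polylogarithmic size, as in grids. Letting $r$ grow slowly, they also give $\Com^*=n^{\pm o(1)}\mathcal H_\kappa$ on all graphs of maximum degree $n^{o(1)}$. We do not determine $\Com^*$ on graphs of polynomially large degree with $\mathcal H_\kappa=\tilde\Oh(n\sqrt\kappa)$.
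\end{remark}

\begin{remark}
Nabli and Oyallon point to the randomized gradient complexity of \cite{woodworth}, which is $\sqrt{n\kappa}$ for $\kappa\ge n$, as a possible target. By part (d), independent clocks can reach it only with $\Com=\Omega(n^{3/4}\sqrt\kappa)$, even on the complete graph.
\end{remark}

The next statement, proved in Appendix~\ref{app-comp}, compares these costs with previous ones.

\begin{proposition}[Comparison with earlier work]\label{comparison}\hfill
\begin{itemize}
\item[(a)] On $\Feq$ and for any $\lambda$, the dynamic with unit masses achieves the costs of DADAO, namely $\Com=\Oh(|\lambda|\sqrt{\chi_1\chi_2}\sqrt\kappa)$ and $\Grad=\Oh(n\sqrt\kappa)$.
\item[(b)] On the $d$-dimensional grid, $|\lambda|\sqrt{\chi_1\chi_2}=\Omega(n^{1+1/d})$ for all $\lambda$.
\item[(c)] On every graph, $\sum_{r<D}V_r^{-1/2}\le\Gamma/\sqrt n\le\max_v\sum_{r<D}|\Ball(v,r)|^{-1/2}$.
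\end{itemize}
\end{proposition}

In particular, $\Gamma^2=n\big(\sum_{r<D}V_r^{-1/2}\big)^2$ on a vertex-transitive graph. Quadratic volume growth is thus the critical case for matching the cost of a coordinated spanning tree.

\section{Practical implementation}\label{practical}
\subsection{Algorithm}
Each node stores four vectors and the time of its last event. When an event occurs at node $i$, a time $s$ after the previous one, the node does the following.
\begin{enumerate}
\item \textbf{Integrate.} Set $x_i\gets e^{-\gamma s}x_i-(1-e^{-\gamma s})(g_i+y_i/\gamma)/m_i$.
\item \textbf{At a gradient tick,} set $u_i\gets u_i+\alpha(x_i-u_i)$ and compute $g=\nabla f_i(u_i)/\mu-u_i$. Then set $x_i\gets x_i-\alpha(g-g_i)/m_i$ and $g_i\gets g$.
\item \textbf{At a tick of $e=\{i,j\}$,} exchange the integrated values and form $\delta=x_i-x_j$. Then set $x_i\gets x_i-c_e\delta/m_i$ and $y_i\gets y_i+w_e\delta/\lambda_e$. Node $j$ does the same with $i$ and $j$ swapped.
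\end{enumerate}
No node waits for another, and the root runs the same code as the others.

\subsection{Choice of the rates}
The parameters are computed offline. One solves \eqref{Gamma}, runs the greedy procedure of Lemma~\ref{paths}, and solves the linear equations \eqref{masses} for the masses.

On the $2^k\times2^k$ grid, an optimal design can be written directly. For each dyadic square of side $s<2^k$, join its lower-left corner to that of its parent square by a shortest path of rate $s$. Each scale has $n/s^2$ paths of at most $2s$ edges. It therefore adds at most $2n$ to the total rate and at most $2$ to any latency. Keeping a shortest-path tree gives $|\lambda|\,t_{\max}\le4nk^2$. The busiest edge fires $\Oh(\sqrt{n\kappa}\log n)$ times per time constant. Up to the logarithm, this is the load that DADAO puts on every edge with uniform rates.

We have not optimized the constants, and we report no numerical experiments.

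\section{Conclusion}
The communication cost of optimization with independent Poisson clocks is determined by the functional $\Gamma$, which can be polynomially smaller than what spectral bounds suggest. A decoupled primal method attains this cost once the nodes are allowed unequal masses. The dense equal-smoothness regime of Remark~\ref{scope} remains open. It would also be useful to learn the masses and rates online, and to protect the fast paths against failures.

\appendix
\section{Communication bounds}\label{app-comm}
For a node $v$, let $\partial_r(v)$ be the set of edges between distances $r$ and $r+1$ from $v$. These cuts are disjoint, so the Nash-Williams inequality \cite[Ch.~2]{lyonsperes} gives
\begin{equation}\label{NW}
R^\lambda(u,v)\ge\sum_{r<\dist(u,v)}\frac1{\lambda(\partial_r(v))}.
\end{equation}
By Cauchy--Schwarz, any $k$ of these cuts with total rate at most $b$ contribute at least $k^2/b$.

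\subsection{Passage times}
The first claim below is from \cite{lpp}. We include a proof because we also need the tail bound.

\begin{lemma}[Resistance and passage time]\label{passage}
We have $\E X(u,v)\ge R^\lambda(u,v)$. If $R^\lambda_e\le\beta$ for all edges, then
\[
\Prob\big(X(u,v)\le t\big)\le\exp\big((2t-R^\lambda(u,v))/\beta\big).
\]
\end{lemma}
\begin{proof}
The set $U_t=\{j:X(u,j)\le t\}$ is a Markov chain. From the state $U$, it adds $j\notin U$ at the rate $\lambda(U,j)=\sum_{i\in U}\lambda_{ij}$. Let $r(U)$ be the resistance between $v$ and the set $U$ merged into one node, with $r(U)=0$ if $v\in U$.

Suppose $v\notin U$, and let $G$ be the inverse of the Laplacian with the rows and columns of $U$ removed. Then $r(U)=G_{vv}$. By the Schur complement formula, adding $j$ decreases $r$ by $\Delta_j=G_{vj}^2/G_{jj}$. The maximum principle gives $0\le G_{vj}\le G_{jj}$. The reduced Laplacian maps $\mathbf 1$ to $\lambda(U,\cdot)$. Hence
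\[
\sum_{j\notin U}\lambda(U,j)\Delta_j\le\sum_{j\notin U}G_{vj}\lambda(U,j)=1.
\]
Thus $r(U_t)+t$ is a submartingale, and stopping it at $X(u,v)$ gives the first claim.

If $\lambda(U,j)>0$, then $\Delta_j\le G_{jj}\le\beta$. As $e^s-1\le2s$ on $[0,1]$, the process $\exp(-(r(U_t)+2t)/\beta)$ is a supermartingale. On the event $X(u,v)\le t$ it equals $e^{-2t/\beta}$, which gives the second claim.
\end{proof}

\subsection{Construction of the networks}
Fix a root $o$ and a distribution $p$ with full support. For $k\ge0$, let
\[
\rho_k(v)=\min\big\{r\ge0:\ o\in\Ball(v,r)\ \text{ or }\ p(\Ball(v,r))\ge16^{-k}\big\}.
\]
This radius is non-increasing in $k$ and $1$-Lipschitz in $v$, and $\rho_0(v)=\dist(v,o)$. Let $k_*=\lceil\log_{16}(1/\min p)\rceil$, so that $\rho_{k_*}=0$. For $q\in\{1,2\}$, let $J_q(v)$ be the $\ell_q$ norm of the sequence $(4^k\rho_k(v))_{k\ge0}$.

\begin{lemma}[Hierarchy of paths]\label{paths}
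There are families $\mathcal P_1,\dots,\mathcal P_{k_*}$ of paths such that:
\begin{itemize}
\item[(i)] $\mathcal P_k$ has at most $16^k$ paths, of total length at most $6\cdot16^k\sum_up(u)\rho_{k-1}(u)$;
\item[(ii)] each node $v$ is joined to $o$ by concatenating at most one path from each family, and the lengths $\ell_k$ of these paths satisfy $\Vert(4^k\ell_k)_k\Vert_q\le24J_q(v)$ for $q=1,2$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $k$, scan the nodes by increasing $\rho_k$, starting with $o$. Declare $z$ a center if no earlier center lies within distance $2\rho_k(z)$ of it. Let $\mathcal N_k$ be the set of centers. Then $\mathcal N_0=\{o\}$, the set $\mathcal N_{k_*}$ contains all the nodes, and each node $u$ is within $2\rho_k(u)$ of $\mathcal N_k$. The family $\mathcal P_k$ consists of a shortest path from each $z\in\mathcal N_k$ to $\mathcal N_{k-1}$, with paths of length zero omitted.

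(i) The balls $\Ball(z,\rho_k(z))$, $z\in\mathcal N_k$, are disjoint. For $z\ne o$ the ball does not contain $o$, so it has mass at least $16^{-k}$. This bounds the number of paths.

We claim that $\rho_k(z)\le2\rho_k(u)$ for all $u\in\Ball(z,\rho_k(z))$. This is clear if $\rho_k(u)\ge\rho_k(z)$. Otherwise $u$ was scanned before $z$, so some center $z'$ earlier than $z$ is within $2\rho_k(u)$ of $u$. Then $2\rho_k(z)<\dist(z,z')\le\rho_k(z)+2\rho_k(u)$, which proves the claim. The path from $z$ therefore has length at most
\[
2\rho_{k-1}(z)\le2\big(\rho_{k-1}(u)+\rho_k(z)\big)\le6\rho_{k-1}(u).
\]
Average this bound over the ball with weights $p$, and sum over $z\neq o$.

(ii) Start at $v\in\mathcal N_{k_*}$ and follow the paths to $o$. The node reached in $\mathcal N_k$ is within $\sum_{j>k}\ell_j$ of $v$, so $\ell_k\le2\rho_{k-1}(v)+2\sum_{j>k}\ell_j$. With $a_k=4^k\ell_k$, this reads
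\[
a_k\le8\cdot4^{k-1}\rho_{k-1}(v)+2\sum_{j\ge1}4^{-j}a_{k+j}.
\]
The triangle inequality gives $\Vert a\Vert_q\le8J_q(v)+\frac23\Vert a\Vert_q$.
\end{proof}

Given a rate for each path, we obtain a tree design as follows. Each edge takes the largest rate of a path that uses it. We then keep a shortest-path tree from $o$ for the lengths $1/\lambda_e$. The latency $t_v$ is at most that of the concatenation in (ii).

\begin{proof}[Proof of Theorem \ref{network}(a)]
Let $p$ attain the minimum in \eqref{Gamma}. It has full support because of the term $r=0$. Take any root. If $r<\rho_k(v)$, then $4^k<p(\Ball(v,r))^{-1/2}$, and so
\[
J_1(v)=\sum_{r<D}\ \sum_{k:\rho_k(v)>r}4^k\le\tfrac43I_p(v)\le\tfrac43\Gamma.
\]
Give the rate $4^{-k}$ to the paths of $\mathcal P_k$. By (ii), $t_v\le24J_1(v)\le32\Gamma$. By (i), $|\lambda|\le24\sum_up(u)J_1(u)\le32\Gamma$.
\end{proof}

\begin{lemma}[From resistances to latencies]\label{rounding}
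For all rates $\lambda$ and every root $o$, there is a tree design of total rate $\Oh(\log n)$ such that $t_v\le C|\lambda|R^\lambda(v,o)$ for all $v$.
\end{lemma}
\begin{proof}
Take $p(v)=\frac1{2n}+\frac{\deg(v)}{4|\lambda|}$, so that $k_*=\Oh(\log n)$. Give a path of length $\ell$ in $\mathcal P_k$ the rate $16^{-k}/\ell$. By (i), the total rate is at most $k_*$. By (ii), $t_v\le\sum_k16^k\ell_k^2\le24^2J_2(v)^2$.

The cuts $\partial_r(v)$ with $\rho_{k+1}(v)\le r<\rho_k(v)$ separate $v$ from $o$. Their edges all touch $\Ball(v,\rho_k(v)-1)$, which has mass less than $16^{-k}$. Their total rate is thus at most $4|\lambda|16^{-k}$. By \eqref{NW} and the triangle inequality in $\ell_2$,
\[
4|\lambda|R^\lambda(v,o)\ge\sum_k16^k\big(\rho_k(v)-\rho_{k+1}(v)\big)^2\ge\big(\tfrac34J_2(v)\big)^2.\qedhere
\]
\end{proof}

\subsection{Optimality of the networks}
\begin{proof}[Proof of Theorem \ref{network}(b)]
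Write $\theta=\theta(\lambda)$ and fix a root $o$.

\emph{Step 1: a hard distribution.} For a distribution $p$, let $\bar p$ be the average of $p$ and the uniform distribution. Map $p$ to the set of distributions $q$ that maximize $\sum_vq(v)I_{\bar p}(v)$. Since $I_{\bar p}(v)$ is continuous in $p$, Kakutani's theorem gives a fixed point $p$. As $\bar p\ge p/2$,
\begin{equation}\label{step1}
\Gamma\le\max_vI_{\bar p}(v)=\sum_vp(v)I_{\bar p}(v)\le\sqrt2\sum_vp(v)I_p(v),
\end{equation}
where the sums run over the support of $p$.

\emph{Step 2: every tree is expensive.} Take any spanning tree rooted at $o$, and let $\pi_v$ be the $p$-mass of the subtree of $v$. We show that
\begin{equation}\label{step2}
\sum_vp(v)I_p(v)\le4D+86\sum_{v\ne o}\sqrt{\pi_v}.
\end{equation}
For $k\ge1$, let $\varrho_k(v)$ be the least $r$ with $p(\Ball(v,r))\ge16^{-k}$. Grouping the radii by the mass of their ball gives
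\[
I_p(v)\le4D+\sum_{k\ge1}4^{k+1}\varrho_k(v).
\]
Draw $N=16^k/2$ independent samples from $p$. Given that one sample equals $v$, with probability at least $1/2$ all the others are at distance at least $\varrho_k(v)$ from it. The expected sum of the nearest-neighbor distances of the samples is therefore at least $\frac N2\sum_vp(v)\varrho_k(v)$.

A depth-first tour shows that this sum is at most twice the number of tree edges that join the samples to $o$. The edge above $v$ is one of them with probability at most $\min(1,N\pi_v)$. Hence
\[
\sum_vp(v)\varrho_k(v)\le8\sum_{v\ne o}\min(16^{-k},\pi_v).
\]
Since $\sum_k4^k\min(16^{-k},s)\le\frac83\sqrt s$ for $s\ge0$, we obtain \eqref{step2}.

\emph{Step 3: the random shortest-path tree is cheap.} Draw the exponential edge lengths, and take the shortest-path tree from $o$. The inverse of an exponential length has infinite mean. However, a path through a node uses two of its edges, so we can work with the second shortest one. Let $\xi_v$ be the minimum of $\theta$ and the second smallest length of an edge at $v$, with $\xi_v=\theta$ if there is no second edge.

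At an interior node of a path, $\xi_v$ is at most the sum of the lengths of the two adjacent path edges. The sum of $\xi_v$ over the nodes $v\ne o$ of the tree path from $u$ to $o$ is thus at most $\theta+2X(u,o)$. Averaging over $u\sim p$ gives
\[
\E\sum_{v\ne o}\pi_v\xi_v\le3\theta.
\]
The probability that two edges at $v$ have length at most $s$ is at most $(s\deg(v))^2/2$. Also $\theta\ge1/\deg(v)$, which is the mean time needed to leave $v$. Therefore
\[
\E\frac1{\xi_v}\le\frac1\theta+\int_0^\infty\min\Big(1,\frac{\deg(v)^2}{2s^2}\Big)ds\le(1+\sqrt2)\deg(v),
\]
and $\E\sum_v1/\xi_v\le5|\lambda|$. By Cauchy--Schwarz, $\E\sum_{v\ne o}\sqrt{\pi_v}\le\sqrt{15|\lambda|\theta}$.

Finally, \eqref{NW} and Lemma~\ref{passage} give $D^2\le|\lambda|\theta$. Taking the expectation of \eqref{step2} and using \eqref{step1} yields $\Gamma\le C\sqrt{|\lambda|\theta}$.
\end{proof}

\section{Proof of the convergence Theorem}\label{app-conv}
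\paragraph{Bregman divergences.} Let $g_i^*=\nabla h_i(x^*)$ and $\mathcal D_i(u)=h_i(u)-h_i(x^*)-\langle g_i^*,u-x^*\rangle$. This function is non-negative, convex and $\kappa_i$-smooth. Hence, for all $u$ and $z$,
\begin{equation}\label{cocoercive}
\mathcal D_i(z)\ge\mathcal D_i(u)+\langle\nabla\mathcal D_i(u),z-u\rangle+\frac1{2\kappa_i}\Vert\nabla\mathcal D_i(z)-\nabla\mathcal D_i(u)\Vert^2.
\end{equation}
We write $\tilde x_i=x_i-x^*$, $\tilde y_i=y_i-y_i^*$ and $\tilde g_i=g_i^+-g_i^*$. Note that $\tilde g_i$ is a function of the current state, and that $\sum_i\tilde y_i=0$.

\paragraph{Matrices.} Let $M=\mathrm{diag}(m_i)$ and $K=\mathrm{diag}(\kappa_i)$. Let $W$ and $Q$ be the Laplacians with weights $w_e$ and $\lambda_ec_e$. Set
\[
\omega_i=\frac{\kappa_i+m_i}{n(\kappa+1)},\qquad P=I-\mathbf 1\omega^{\mathsf T},\qquad S=PW^+P^{\mathsf T}.
\]
Since $P\mathbf 1=0$, and $P^{\mathsf T}v=v$ for $v\perp\mathbf 1$, we have $SW=P$ and $SWS=S$. For the same reason, $\Vert v\Vert_S=\Vert v\Vert_{W^+}$ for $v\perp\mathbf 1$. Condition (C3) reads $\gamma^2P^{\mathsf T}(K+M)P\preceq W$, so the matrix $\gamma(K+M)^{1/2}P(W^+)^{1/2}$ has norm at most $1$. Together with (C2), this gives
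\begin{equation}\label{Sbound}
\gamma^2S\preceq(K+M)^{-1},\qquad\gamma Q\preceq W.
\end{equation}
We use the potential
\[
\Phi=E+\frac\gamma8\langle M\tilde x,S\tilde y\rangle,\qquad E=\frac12\Vert\tilde x\Vert_M^2+\frac12\Vert\tilde y\Vert_S^2+\sum_i\mathcal D_i(u_i).
\]
By \eqref{Sbound}, $\gamma\Vert M\tilde x\Vert_S\le\Vert\tilde x\Vert_M$, and so $|\Phi-E|\le E/8$. Let $\mathcal A$ be the generator of \eqref{dynamic}. Since $\nu\alpha=\gamma$, equation \eqref{optimal} gives
\begin{equation}\label{drift}
\mathcal A(M\tilde x)=-\gamma(M\tilde x+\tilde g)-\tilde y-Q\tilde x,\qquad\mathcal A\tilde y=W\tilde x.
\end{equation}

\begin{lemma}\label{energy}
$\mathcal AE\le-\gamma\Vert\tilde x\Vert_M^2-\gamma\sum_i\mathcal D_i(u_i)-\frac\gamma2\Vert\tilde g\Vert_{K^{-1}}^2-\frac14\Vert\tilde x\Vert_Q^2$.
\end{lemma}
\begin{proof}
We have $\langle\tilde y,SW\tilde x\rangle=\langle\tilde y,\tilde x\rangle$, so the terms that couple $\tilde x$ and $\tilde y$ cancel. Adding the squares of the jumps to the contribution of \eqref{drift},
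\begin{align*}
\mathcal AE={}&-\gamma\Vert\tilde x\Vert_M^2-\Vert\tilde x\Vert_Q^2+\sum_{e=\{i,j\}}\frac{\lambda_e}2\Big(\frac{c_e^2}{m_i}+\frac{c_e^2}{m_j}+\frac{w_e^2}{\lambda_e^2}R_e^w\Big)\Vert x_i-x_j\Vert^2\\
&+\nu\sum_i\Big(\mathcal D_i(u_i^+)-\mathcal D_i(u_i)-\alpha\langle\tilde g_i,\tilde x_i\rangle+\frac{\alpha^2}{2m_i}\Vert g_i^+-g_i\Vert^2\Big).
\end{align*}
By (C2) and the definition of $c_e$, the sum over the edges is at most $\frac34\Vert\tilde x\Vert_Q^2$.

Next, $\alpha\tilde x_i=\alpha(u_i^+-x^*)+(1-\alpha)(u_i^+-u_i)$. Apply \eqref{cocoercive} at $u=u_i^+$, first with $z=x^*$ and then with $z=u_i$. This gives
\[
\alpha\langle\tilde g_i,\tilde x_i\rangle\ge\mathcal D_i(u_i^+)-(1-\alpha)\mathcal D_i(u_i)+\frac\alpha{2\kappa_i}\Vert\tilde g_i\Vert^2+\frac{1-\alpha}{2\kappa_i}\Vert g_i^+-g_i\Vert^2.
\]
By (C1), $\alpha\le\frac13$ and $\kappa_i\alpha^2\le\frac49m_i\le(1-\alpha)m_i$. The total coefficient of $\Vert g_i^+-g_i\Vert^2$ is thus non-positive, and the lemma follows.
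\end{proof}

\begin{lemma}\label{cross}
$\mathcal A\langle M\tilde x,S\tilde y\rangle\le-\frac14\Vert\tilde y\Vert_S^2+4\Vert\tilde x\Vert_M^2+\Vert\tilde g\Vert_{K^{-1}}^2+\frac1\gamma\Vert\tilde x\Vert_Q^2$.
\end{lemma}
\begin{proof}
At a tick of $e=\{i,j\}$, the $S$-inner product of the jumps of $M\tilde x$ and $\tilde y$ is $-c_e\frac{w_e}{\lambda_e}R_e^w\Vert x_i-x_j\Vert^2\le0$. Hence
\[
\mathcal A\langle M\tilde x,S\tilde y\rangle\le-\Vert\tilde y\Vert_S^2-\langle\gamma M\tilde x+\gamma\tilde g+Q\tilde x,S\tilde y\rangle+\langle M\tilde x,P\tilde x\rangle.
\]
By \eqref{Sbound} and $SWS=S$, the middle term is at most
\[
\big(\Vert\tilde x\Vert_M+\Vert\tilde g\Vert_{K^{-1}}+\gamma^{-1/2}\Vert\tilde x\Vert_Q\big)\Vert\tilde y\Vert_S.
\]
We apply $ab\le a^2+b^2/4$ to each of the three products. For the last term, (C1) gives $n\omega_i\le4m_i$. By Jensen's inequality,
\[
\langle M\tilde x,P\tilde x\rangle\le\Vert\tilde x\Vert_M^2+\Big\Vert\sum_im_i\tilde x_i\Big\Vert\,\Big\Vert\sum_i\omega_i\tilde x_i\Big\Vert\le3\Vert\tilde x\Vert_M^2.\qedhere
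\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{convergence}]
The two lemmas give
\[
\mathcal A\Phi\le-\frac\gamma2\Vert\tilde x\Vert_M^2-\gamma\sum_i\mathcal D_i(u_i)-\frac\gamma{32}\Vert\tilde y\Vert_S^2\le-\frac\gamma{16}E\le-\frac\gamma{18}\Phi.
\]
The drift and the jumps are Lipschitz, so the state grows at most exponentially in the time and in the number of ticks. All its moments are thus bounded on bounded time intervals, and Dynkin's formula gives $\E\Phi_t\le e^{-\gamma t/18}\Phi_0$. It follows that $\E\Vert\tilde x(t)\Vert_M^2\le\frac97\cdot2E_0\,e^{-\gamma t/18}$.

By \eqref{optimal}, \eqref{Sbound} and Cauchy--Schwarz, $\Vert y^*\Vert_S^2\le n\Vert x^*\Vert^2+\sum_i\Vert g_i^*\Vert^2/\kappa_i$. Also $2\mathcal D_i(0)\le\kappa_i\Vert x^*\Vert^2$. Hence $2E_0\le n(\kappa+2)\Vert x^*\Vert^2+\sum_i\Vert g_i^*\Vert^2/\kappa_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{trees}]
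For $m$ in the simplex $\{m\ge0,\ \sum_im_i=n\}$, set
\[
w_e(m)=\gamma^2\lambda_e\sum_{i\text{ below }e}(\kappa_i+m_i)t_i.
\]
By Cauchy--Schwarz, $(v_i-v_o)^2\le t_i\sum_e\lambda_e(v_j-v_k)^2$, where $e=\{j,k\}$ runs along the path from $i$ to $o$. Summing with the weights $\gamma^2(\kappa_i+m_i)$ proves (C3).

On a tree $R_e^w=1/w_e$, so $c_e(m)=2w_e(m)/\lambda_e^2$ is affine in $m$, and
\[
\sum_ec_e(m)=2\gamma^2\sum_i(\kappa_i+m_i)t_i^2\le\frac n8.
\]
The right-hand side of
\begin{equation}\label{masses}
m_i=2\sum_{e\ni i}c_e(m)+\Big(1-\frac4n\sum_ec_e(m)\Big)\frac{\kappa_i}\kappa
\end{equation}
is therefore an affine map of the simplex into itself, and it has a fixed point. This fixed point satisfies $m_i\ge\kappa_i/(2\kappa)$, and $m_i\ge2c_e$ for all $e\ni i$. Finally, $\gamma\lambda_ec_e/w_e=2\gamma/\lambda_e\le2\gamma t_{\max}\le1$.
\end{proof}

\section{Proof of the main Theorems}\label{app-main}
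\subsection{The hard functions}
Let $A,B$ be disjoint sets of $a\ge1$ nodes each, and let $b>0$. For $x=(x_k)_{k\ge1}\in\ell_2$, with the convention $x_0=1$, take
\[
h_i(x)=\frac b4\sum_{k\ge0\text{ even}}(x_k-x_{k+1})^2\ \ (i\in A),\qquad h_i(x)=\frac b4\sum_{k\text{ odd}}(x_k-x_{k+1})^2\ \ (i\in B),
\]
and $h_i=0$ elsewhere. Then $\kappa_i=1+b$ on $A\cup B$, and $\kappa_i=1$ elsewhere. The optimality equations are $nx_k+\frac{ab}2(2x_k-x_{k-1}-x_{k+1})=0$. The solution is $x_k^*=e^{-\zeta k}$, where
\begin{equation}\label{zeta}
\cosh\zeta=1+\frac n{ab},\qquad\text{so that}\qquad\zeta\le\sqrt{\frac{2n}{ab}}\quad\text{and}\quad\zeta\le\log\Big(2+\frac{2n}{ab}\Big).
\end{equation}

We count the initial gradients as ticks at time $0$. An \emph{alternating chain} is a sequence of gradient ticks at nodes of $A,B,A,\dots$ in turn, each joined to the next by a time-ordered path of edge ticks. Let $Z_t$ be the length of the longest chain in $[0,t]$, and let $z=\limsup_{t\to\infty}\E Z_t/t$. Write $X(A,B)=\min_{u\in A,v\in B}X(u,v)$.

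\begin{lemma}\label{chain}
Any time constant on a class that contains this problem satisfies $1/T\le2\zeta z$. Moreover, $z\le1/\E X(A,B)$.
\end{lemma}
\begin{proof}
Suppose that a memory is supported on the first $k$ coordinates. A gradient tick adds at most the coordinate $k+1$. It can do so only at a node of $A$ if $k$ is even, and only at a node of $B$ if $k$ is odd. By induction on the ticks, a node whose memory reaches the coordinate $k$ has a chain of length $k$ in its causal past. Hence $\Vert x_i(t)-x^*\Vert^2\ge e^{-2\zeta(Z_t+1)}$, and Jensen's inequality gives the first claim.

Let $\sigma_0=0$. Let $\sigma_1$ be the first time at which information leaving $A$ after $\sigma_0$ reaches $B$. Let $\sigma_2$ be the first time at which information leaving $B$ after $\sigma_1$ reaches $A$, and so on. The $(k+1)$-th tick of a chain cannot occur before $\sigma_k$. By the strong Markov property, the increments of $(\sigma_k)$ are independent, each with the law of $X(A,B)$. The elementary renewal theorem gives the second claim.
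\end{proof}

\subsection{Proof of Theorem \ref{main-thm}}
(a) Take the design of Th.~\ref{network}(a), with $\nu=1/(2t_{\max})$ and $1/\gamma=6\sqrt\kappa\,t_{\max}$. Corollary~\ref{trees} applies to every problem of $\Fav$, because $16(\kappa+1)\le36\kappa$. Thus $T=108\sqrt\kappa\,t_{\max}$, which gives $\Com\le108\cdot32^2\,\Gamma^2\sqrt\kappa$ and $\Grad=54n\sqrt\kappa$.

(b) Take $A=\{u\}$, $B=\{v\}$ and $b=n(\kappa-1)/2$. The problem belongs to $\Fav$, and $\zeta\le3/\sqrt\kappa$. If $u,v$ attain $\theta(\lambda)$, Lemma~\ref{chain} gives $T\ge\theta(\lambda)\sqrt\kappa/6$. Th.~\ref{network}(b) then gives the bound on $\Com$.

If instead $u$ has the slowest gradient clock, then $Z_t\le2N_u(t)+2$, so $z\le2|\nu|/n$. Lemma~\ref{chain} gives $\Grad\ge n\sqrt\kappa/12$.\qed

\subsection{Proof of Theorem \ref{equal-thm}}
(a) Given $\lambda$, choose $o$ with $\frac1n\sum_vR^\lambda(v,o)^2\le(R^\lambda_{\mathrm{rms}})^2$. Apply Lemma~\ref{rounding}, and then Corollary~\ref{trees} with the largest admissible $\gamma$. Finally, optimize over $\lambda$.

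\medskip
For the other parts we take $b=\kappa-1$, so the hard problems belong to $\Feq$. By \eqref{zeta} and Lemma~\ref{chain},
\begin{equation}\label{sets}
T\ge\frac14\sqrt{\frac{\kappa a}n}\ \E X(A,B)\qquad\text{and}\qquad T\ge\frac{\theta(\lambda)}{2\log(4n)}.
\end{equation}

(b) We first make the edge resistances small, following \cite{kw}. Among the rates $\lambda'$ with $|\lambda'|=|\lambda|$, maximize the log-determinant of the Laplacian on $\mathbf 1^\perp$. Its partial derivatives are the $R_e^{\lambda'}$, and $\sum_e\lambda'_eR_e^{\lambda'}=n-1$. At the maximum, every edge of $\mathcal E$ thus has resistance at most $\beta=n/|\lambda|$.

Let $R$ be the resistance metric of $\lambda+\lambda'$. Increasing the rates decreases both resistances and passage times. Hence Lemma~\ref{passage} holds with $R$ and $\beta$ for the original passage times. In particular, \eqref{sets} gives $\max R\le2T\log(4n)$.

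Let $\delta=\min_{u\in A,v\in B}R(u,v)$. By a union bound, $X(A,B)\ge\frac12(\delta-\beta\log(2n^2))$ with probability at least $\frac12$. Then \eqref{sets} gives
\[
\delta\sqrt{a/n}\le s,\qquad\text{where }s=16T/\sqrt\kappa+\beta\log(2n^2).
\]
Let $\phi$ be $1$-Lipschitz for $R$, with median $\phi_0$. Apply the last bound to $A=\{\phi\ge\phi_0+t\}$ and to a subset $B$ of $\{\phi\le\phi_0\}$ of the same size. Do the same for $-\phi$. The fraction of nodes with $|\phi-\phi_0|\ge t$ is then at most $2s^2/t^2$, and it is zero for $t>s\sqrt n$. Integrating,
\begin{equation}\label{lip}
\frac1n\sum_v|\phi(v)-\phi_0|=\Oh(s),\qquad\frac1n\sum_v|\phi(v)-\phi_0|^2=\Oh(s^2\log n).
\end{equation}

We use Bourgain's embedding in the following form \cite{bourgain,llr}. On any $n$-point metric space, there is a random set whose distance function $\phi$ satisfies $\E|\phi(u)-\phi(v)|\ge R(u,v)/(C\log n)$ for all $u,v$. With the first bound of \eqref{lip}, this shows that the average of $R(u,v)$ is $\Oh(s\log n)$. For some node $o$, the median of $R(\cdot,o)$ is therefore $\Oh(s\log n)$. The second bound of \eqref{lip} for $\phi=R(\cdot,o)$ and the triangle inequality give $R_{\mathrm{rms}}=\Oh(s\log n)$. Hence
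\[
\mathcal H_\kappa\le2|\lambda|\big(\sqrt\kappa R_{\mathrm{rms}}+\max R\big)\le C\big(|\lambda|T+n\sqrt\kappa\log n\big)\log n.
\]

(c) We have $\sum_v\deg(\Ball(v,r))\le2|\lambda|V_r$. At least half of the nodes thus satisfy $\deg(\Ball(v,r))\le\eta$, where $\eta=4|\lambda|V_r/n$. Let $A$ consist of $a=\lfloor n/(2V_r)\rfloor\ge n/(4V_r)$ of them. Their balls of radius $r$ cover at most $n/2$ nodes, and we choose $B$ outside these balls.

Information going from $v\in A$ to $B$ must cross $\partial_0(v),\dots,\partial_{r-1}(v)$ in this order. The expected number of such ordered $r$-tuples of ticks in $[0,t]$ is
\[
\frac{t^r}{r!}\prod_{k<r}\lambda(\partial_k(v))\le(\eta t)^r.
\]
For $t=n^{-1/r}/\eta$, a union bound over $A$ gives $\Prob(X(A,B)\le t)\le a/n\le\frac12$. Thus $\E X(A,B)\ge t/2$, and \eqref{sets} gives the claim.

\medskip
(d) At least half of the nodes satisfy both $\nu_i\le4|\nu|/n$ and $\deg(i)\le8|\lambda|/n$. Choose $A$ and $B$ of size $\lfloor n/4\rfloor$ among them, so that $\zeta=\Oh(1/\sqrt\kappa)$. Call \emph{visit} a sequence of an edge tick, a gradient tick and another edge tick, all at the same node of $A$. The probability that a visit fits in a window of length $t$ is at most
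\[
n\cdot\frac{4|\nu|}n\Big(\frac{8|\lambda|}n\Big)^2\frac{t^3}6.
\]
The mean time needed to complete a visit is therefore $\Omega(\tau)$, where $\tau^3=n^2/(|\nu||\lambda|^2)$.

In an alternating chain, the interval between two consecutive $B$-ticks contains a visit. Thus $Z_t\le2Y_t+3$, where $Y_t$ is the largest number of visits in $[0,t]$ that occupy disjoint time intervals. Choosing these visits greedily shows that $Y_t$ is a renewal process, so $z=\Oh(1/\tau)$. Lemma~\ref{chain} gives $T=\Omega(\tau\sqrt\kappa)$, and cubing this bound gives the claim.\qed

\section{Comparison of complexities with related work}\label{app-comp}
\begin{proof}[Proof of Prop.~\ref{comparison}]
Recall that $2\chi_2=\max_{e:\lambda_e>0}R_e^\lambda$ and that $\chi_2\le\chi_1$.

(a) Take $m_i=1$, $1/\gamma=4\sqrt{\kappa\chi_1\chi_2}$, $\nu=3\gamma\sqrt\kappa$ and $w=\gamma^2(\kappa+1)\chi_1\lambda$. Conditions (C1) and (C3) are immediate. For (C2), we have $c_e=2\gamma^2(\kappa+1)\chi_1R_e^\lambda\le\frac12$ and $\gamma\lambda_ec_e/w_e=2\gamma R_e^\lambda\le4\gamma\chi_2\le1$. Th.~\ref{convergence} gives $T=72\sqrt{\kappa\chi_1\chi_2}$.

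(b) From $\sum_e\lambda_eR_e^\lambda=n-1$ we get $\chi_2\ge n/(4|\lambda|)$. The first coordinate of the grid changes by at most $1$ along an edge and has variance $\Omega(n^{2/d})$. Using it as a test function gives $\chi_1=\Omega(n^{1+2/d}/|\lambda|)$.

(c) The upper bound uses the uniform distribution. For the lower bound, the average of $p(\Ball(v,r))$ over $v$ is at most $V_r/n$ for any $p$. By Jensen's inequality, the average of $I_p(v)$ is at least $\sum_{r<D}\sqrt{n/V_r}$.
\end{proof}

\paragraph{The entries of Tab.~\ref{table}.} The first row is attained in \cite{dadao}. It cannot be improved by tuning the rates, by (b) and the bound $|\lambda|\sqrt{\chi_1\chi_2}\ge|\lambda|\chi_2\ge n/4$.

On the $d$-dimensional grid, $|\Ball(v,r)|=\Theta((r+1)^d)$ for $r<D$. By (c), $\Gamma^2$ is of order $n^2$, $n\log^2n$ and $n$ for $d=1$, $d=2$ and $d\ge3$ respectively. On the star and the complete graph $D\le2$, so $\Gamma^2=\Theta(n)$. With Th.~\ref{main-thm}, this gives the second and third rows.

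In the last row, the first entry is Th.~\ref{equal-thm}(d), and the grid entries are Th.~\ref{equal-thm}(c) with $r=\lceil\log n\rceil$. For the line, apply \eqref{sets} to the first and last $\lfloor n/3\rfloor$ nodes, for which $\E X(A,B)\ge(n/3)^2/|\lambda|$.

\end{document}
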